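# Repair Policies That Never Fail: Lower Bounds for Normal Active Integrity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Justified repairs of *normal* active integrity constraints are the most strongly grounded repairs in the framework of Caroprese and Truszczyński, but a database may have none. We ask whether a designer can always prevent this by rewriting the constraints. The schema and the consistent databases must stay the same, while implied constraints may be added and repair actions chosen freely.

We give a fixed set of full tuple-generating dependencies and denial constraints for which no finite rewriting of this kind exists. A variant of the construction gives a fixed set of universal constraints for which computing *any* inclusion-minimal repair is NP-hard. For this set, no semantics with a membership test in NP selects a nonempty set of such repairs for every database, unless NP = coNP.

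For full dependencies and denial constraints, we obtain finite rewritings when recursion is suitably restricted, or when only databases within a fixed distance of consistency need repair. For satisfiable propositional constraints on $n$ atoms, the worst-case size of a smallest rewriting is $2^{\Theta(n)}$.

## 1 Introduction

An inconsistent database can usually be repaired in many ways. *Active integrity constraints* (Caroprese et al. 2006) guide the choice by listing, with each constraint, the updates that may be used to enforce it. Caroprese and Truszczyński (2011) arranged several semantics for them in a hierarchy. The most restrictive is that of justified repairs of *normal* constraints, which offer at most one action each. It excludes circular support, guarantees minimal change, and has an existence problem in NP. They suggest trying it first and passing to a weaker semantics when it yields no repair.

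Sometimes there is another remedy. Consider the database $\{a,b\}$ and the rules of their Example 3:

$$a,\,b\supset -a,\qquad a,\,\mathit{not}\ b\supset -a,\qquad \mathit{not}\ a,\,b\supset -b.$$

Both atoms must be deleted, and each deletion is supported only by the other. Thus there is no justified repair. However, the constraints imply that $a$ is false, so the rule $a\supset -a$ can be added without changing the consistent databases. With this rule, every database has a justified repair.

We ask whether circular support can always be designed away in this manner. A *policy* for a set $\Sigma$ of integrity constraints is a set of active integrity constraints with the same schema and the same models as $\Sigma$. It is *total* if it gives every database at least one justified repair. We do not prescribe which repair that should be.

> Does every satisfiable set of integrity constraints have a total normal policy of manageable size? In the first-order case, does it have a finite one?

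For the other semantics in the hierarchy, allowing all actions is enough (Proposition 1). For this one we prove the following.

1. A fixed set $\Sigma_2$ of full tuple-generating dependencies and denial constraints has no finite total normal policy. Over $d+1\geq4$ constants, a total normal policy needs at least $(d-1)!$ ground rules (Corollary 1).

2. For a fixed set $\Sigma_3$ of universal constraints, computing any repair is NP-hard. Unless NP = coNP, no mechanism with polynomially checkable certificates, even with auxiliary predicates, accepts only repairs and accepts one for every database (Theorem 4).

3. Finite sets of full dependencies and denial constraints have finite total normal policies under a condition that covers linear recursion (Theorem 1). Without that condition, $O(\rho)$ variables per rule suffice for all databases within $\rho$ updates of a consistent one (Theorem 2). For $\Sigma_2$, this order is optimal (Corollary 1).

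4. Some satisfiable sets of bounded-length constraints on $n$ atoms make every normal policy of subexponential size fail on all but an exponentially small fraction of databases (Theorem 5).

The difficulty in the first two results is that the policy chooses the repair. If a hard instance is written into the database, the policy may simply delete the facts that describe it. We construct databases in which every repair has to confront the instance.

Section 2 discusses earlier work and Section 3 fixes terminology. Section 4 contains the positive results. We develop the main construction in Section 5 and apply it in Section 6. Section 7 treats the propositional case, with one technical proof deferred to the appendix.

## 2 Related Work

Guarantees of existence have mostly been studied for a *given* set of rules. Marek and Truszczyński (1998) identified safe and stratified revision programs, which revise every database uniquely. Alviano et al. (2014) determined the complexity of deciding whether a logic program has an answer set after any facts are added. Bienvenu and Bourgaux (2023) gave conditions, including closure under resolution, under which justified and founded repairs coincide. Cruz-Filipe (2016) and Bogaerts and Cruz-Filipe (2017) addressed circularity through new semantics. Our lower bounds range over all normal policies with the prescribed models.

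Staworko and Chomicki (2010) showed that, for fixed full dependencies and denial constraints, a repair can be constructed in polynomial time. The obstacle for $\Sigma_2$ is therefore one of expressibility. They also showed that *checking* a proposed repair is coNP-complete for universal constraints. This leaves open whether every database has some repair that is easy to find or certify. Theorem 4 answers that question. Selecting a maximal model is known to be hard when the formula is part of the input (Chen and Toda 1995). We know of no earlier such result for fixed universal constraints with all facts open to change.

A related notion is the *propagation complete* formula (Bordeaux and Marques-Silva 2012), for which unit propagation derives all implied literals under every consistent partial assignment. Kučera and Savický (2020) exhibited Horn formulas whose propagation complete equivalents have exponential size. Totality asks for less, since only one successful choice of retained literals is needed for each database. Indeed, their Horn formulas have total normal policies of polynomial size by Theorem 1.

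Our main construction borrows the idea of saturating a failed guess from Eiter and Gottlob (1995). Section 7 is related to peeling decoders with redundant parity checks (Schwartz and Vardy 2006). Zhu (2026) studies the limits of weight-bounded redundant checks for random sparse codes. In decoding, the erased positions are given, whereas a policy chooses the positions it changes.

## 3 Policies and Justified Repairs — Basic Concepts

**Constraints and repairs.** A *database* is a subset of a finite set $At$ of atoms. An *integrity constraint* $B\supset\bot$ forbids the conjunction of a set $B$ of literals, its *body*. Constraints with contradictory bodies always hold, and we discard them.

We write $B^+$ for the atoms occurring positively in $B$, the *premises*, and $B^-$ for those occurring under *not*, the *conclusions*. The constraint can then be written $B^+\to\bigvee B^-$. It is a *denial constraint* if $B^-=\emptyset$, *definite* if $|B^-|=1$, and *Horn* in either case.

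The *distance* between databases $I$ and $R$ is the size of their symmetric difference $I\div R$. A *repair* of $I$ is a model $R$ of the constraints for which $I\div R$ is inclusion-minimal. Thus we identify a repair with the database it produces.

**Active integrity constraints.** An *active integrity constraint*, or *rule*, has the form $B\supset\alpha_1|\dots|\alpha_h$. Each $\alpha_j$ is an action $-a$ with $a\in B^+$, or an action $+a$ with $a\in B^-$. The actions form the *head*, and the rule is *normal* if $h\leq1$. We write $nup(r)$ for the body literals of $r$ that no head action falsifies. A rule is satisfied, or implied, when its constraint $B\supset\bot$ is.

Let $lit(+a)=a$ and $lit(-a)=\mathit{not}\ a$. A set $U$ of actions is *closed* under $r$ if $nup(r)\subseteq lit(U)$ implies that $U$ meets the head of $r$. Put

$$ua(R)=\{+a\mid a\in R\}\cup\{-a\mid a\notin R\},\qquad ne(I,R)=ua(I)\cap ua(R).$$

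Given a set $\eta$ of rules, $R$ is a *justified weak repair* of $I$ if $ua(R)$ is minimal among the sets that contain $ne(I,R)$ and are closed under $\eta$. If $R$ is also a repair, it is a *justified repair*. For normal $\eta$, every justified weak repair is a justified repair (Caroprese and Truszczyński 2011, Theorem 4).

**Definition 1 (Total policies).** A *policy* for $\Sigma$ is a set of rules over $At$ with the same models as $\Sigma$. It is *executable* on $I$ if $I$ has a justified repair, and *total* if it is executable on every database. Its *size* is its number of rules. □

We use the following analogue of the familiar sequential description of stable models and justified revisions.

**Lemma 1.** Let $\eta$ be a normal policy for $\Sigma$. Then $R$ is a justified repair of $I$ if and only if $R\models\Sigma$ and $ua(R)\setminus ua(I)$ has an ordering $\alpha_1,\dots,\alpha_t$ such that each $\alpha_s$ is the head of a rule $r_s\in\eta$ with

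$$nup(r_s)\subseteq lit\big(ne(I,R)\cup\{\alpha_1,\dots,\alpha_{s-1}\}\big).$$

**Proof:** Directly from the definitions, $ua(R)$ is closed under $\eta$ exactly when $R\models\eta$.

($\Rightarrow$) Start with $ne(I,R)$. While the current set is not closed under some rule, add the head action of that rule. This action exists and lies in $ua(R)$, because $ua(R)$ is closed and the rule is normal. The process ends in a closed subset of $ua(R)$, which equals $ua(R)$ by minimality.

($\Leftarrow$) By induction on $s$, every closed superset of $ne(I,R)$ contains every $\alpha_s$. Hence $R$ is a justified weak repair, and so a justified repair. □

In particular, adding implied normal rules to a normal policy never destroys a justified repair.

**First-order constraints.** A *universal constraint* is a constraint on function-free relational atoms that has at least one premise, with every variable occurring in a premise. A definite universal constraint is a *full tuple-generating dependency* (full tgd).

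A *domain* is a finite set of constants that includes those mentioned in the constraints and rules. Grounding over a domain gives the propositional setting above. A *finite policy* for $\Sigma$ is a finite set of first-order rules, possibly with built-in comparisons, whose grounding over every domain is a policy for the grounding of $\Sigma$. It is total if all its groundings are.

**Lemma 2.** Let $\Sigma$ be a fixed finite set of universal constraints with at most $w$ literals each. There is a finite normal policy, with $O(w)$ variables per rule, whose grounding over every domain consists of all implied normal rules with at most $w$ body literals.

**Proof:** A model remains a model when it is restricted to a smaller domain or viewed over a larger one. Thus, whether a ground rule is implied does not depend on the domain. It is also invariant under permutations of constants that fix those of $\Sigma$.

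Ground rules with at most $w$ body literals fall into finitely many orbits under these permutations. Each orbit is described by one first-order rule, with inequalities separating its variables from each other and from the constants of $\Sigma$. Take the descriptions of the orbits of implied normal rules. Their instances include the ground constraints of $\Sigma$, so they form a policy. □

## 4 Constructing Total Policies

Totality is easy to achieve if we give up either normality or small size.

**Proposition 1.** Let $\Sigma$ be a satisfiable set of $m$ constraints on $n$ atoms. Then $\Sigma$ has a total policy of size $m$, and a total normal policy of size at most $(n+1)3^n$.

**Proof:** Every database $I$ has a repair $R$. We show that $R$ is justified under both policies.

For the first, give each constraint all permissible actions. A set of actions is then closed exactly when it meets every head. Suppose that $U$ is closed and $ne(I,R)\subseteq U\subseteq ua(R)$. Applying $U$ to $I$ yields a model $R'$ with $I\div R'\subseteq I\div R$. Hence $R'=R$ and $U=ua(R)$.

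For the second, take all implied normal rules. Let $a\in I\div R$, and let $B$ consist of $lit(ne(I,R))$ and the literal on $a$ that holds in $I$. By the minimality of $R$, no model satisfies $B$. So the policy contains the rule with body $B$ that changes $a$, and Lemma 1 applies. □

Justified repairs are founded, and splitting a rule into one rule per action preserves foundedness (see Caroprese and Truszczyński 2011). The first policy therefore settles our question for every semantics in their hierarchy except the most restrictive one.

Definite constraints alone are also easy: let each one insert its conclusion, and order the insertions by forward chaining. The next condition permits arbitrary denial constraints as well.

**Definition 2 (Anchored constraints).** A set of Horn constraints, each with at least one premise, is *anchored* if atoms can be assigned integer levels so that:

1. in a definite constraint with one premise, the level of the premise is at most that of the conclusion;
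2. in a definite constraint with several premises, some premise has a strictly lower level than the conclusion.

In the first-order case, levels are assigned to predicates. □

This covers full tgds in which at most one premise is mutually recursive with the conclusion. For instance, it covers $E(x,y),A(x)\to A(y)$ together with $A(x),B(x)\to\bot$. Bienvenu and Bourgaux (2023) use this pair to show that minimal conflicts can be arbitrarily large, so large conflicts alone do not obstruct totality.

**Theorem 1.** An anchored set of $m$ constraints on $n$ atoms has a total normal policy of size at most $m+n^2+nm$. Every finite anchored set of full tgds and denial constraints has a finite total normal policy.

**Proof:** Let $C(a)$ be the closure of $\{a\}$ under the definite constraints with one premise. Add to the constraints the following implied rules, omitting those with contradictory bodies:

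- (i) $a,\ \mathit{not}\ b\supset-a$, for every $a$ and every $b\in C(a)\setminus\{a\}$;
- (ii) $\{a\}\cup(B\setminus C(a))\supset-a$, for every $a$ and every constraint body $B$.

Given $I$, we maintain a model $R$ and a set $X$ disjoint from it. Initially $R=\emptyset$ and $X=At\setminus I$. Consider the atoms $a\in I$ in order of non-increasing level, skipping those already in $R$. If $C(a)\cap X=\emptyset$ and $R\cup C(a)$ is a model, add $C(a)$ to $R$. Otherwise add $a$ to $X$.

At the end, $R\subseteq I$, and $I\setminus R$ consists of the atoms added to $X$. We check that their order of addition satisfies Lemma 1.

If $C(a)$ meets $X$, a rule of type (i) applies. Otherwise $R\cup C(a)$ violates a constraint with some body $B$, and $B^+\setminus C(a)\subseteq R$. If this is a denial constraint, the rule of type (ii) applies.

Suppose instead that it has a conclusion $h$. It has several premises, since both $R$ and $C(a)$ satisfy the definite constraints with one premise. Every atom of $R\cup C(a)$ has level at least that of $a$, so $h$ has a strictly higher level. Thus $h$ is already in $R\cup X$. As $h\notin R$, we have $h\in X$, and the rule of type (ii) applies again.

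The grounding of an anchored first-order set is anchored, and the rules above then have bodies of bounded length. Lemma 2 gives the second claim. □

No restriction on recursion is needed for databases that are nearly consistent.

**Theorem 2.** Let $\rho\geq1$. A set of $m$ Horn constraints on $n$ atoms has a normal policy of size at most $(n+1)m^\rho$ that is executable on every database within distance $\rho$ of a model. A fixed finite set of full tgds and denial constraints has such a finite policy with $O(\rho)$ variables per rule.

**Proof:** For a set $\Gamma$ of constraints, let $pure(\Gamma)$ consist of the literals that occur in its bodies while their duals do not. Take all implied normal rules whose body is $pure(\Gamma)$ for a nonempty set $\Gamma$ of at most $\rho$ of the given constraints. There are at most $(n+1)m^\rho$ such rules, and they include the given constraints.

A database $I$ within distance $\rho$ of a model has a repair $R$ with $|I\div R|\leq\rho$. Fix $a\in I\div R$ and put $D=(I\div R)\setminus\{a\}$. Let $L$ be the set of literals true in $I$ on atoms outside $D$. By the minimality of $R$, no model satisfies $L$.

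Start with the database that satisfies $L$ and contains no atom of $D$. While it violates a definite constraint with its conclusion in $D$, insert that conclusion. The process stops after at most $\rho-1$ insertions, at a database that violates some other constraint. That constraint and those used for the insertions have no common model satisfying $L$. Choose a minimal subset $\Gamma$ of them with this property.

No body in $\Gamma$ contradicts $L$, since such a constraint could be dropped. No literal on an atom of $D$ is pure, since it could be made false and the constraints containing it dropped. Hence $pure(\Gamma)$ consists exactly of the literals of $L$ that occur in $\Gamma$. It follows that every database satisfying $pure(\Gamma)$ violates $\Gamma$.

The model $R$ satisfies all of $L$ except its literal on $a$. That literal must therefore belong to $pure(\Gamma)$. The rule with this body that changes $a$ is in the policy, and its other body literals lie in $lit(ne(I,R))$. Lemma 1 gives the first claim.

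For fixed first-order constraints these bodies have $O(\rho)$ literals, so Lemma 2 gives the second. □

## 5 Constraints That Force a Coloring

We now define a set $\Sigma_k$ for every $k\geq2$. It will act on databases arranged in rows, where each row may attempt to $k$-color a graph. A failed attempt fills its row. A full row forces the preceding row, if nonempty, to make an attempt too. The first row is not allowed to fail, and the last row must make an attempt if no row is empty.

**The constraints.** There are $k$ predicates $A_1,\dots,A_k$ of arity six, and one constant $\sharp$. We group arguments into three pairs. Bold letters denote pairs of variables, $uv$ denotes $(u,v)$, and $o=(\sharp,\sharp)$.

The expression $clash(\mathbf x,\mathbf y)$ stands for any conjunction

$$A_b(\mathbf x,\mathbf y,pq),\ A_{b'}(\mathbf x,\mathbf y,pq')\qquad(b\neq b').$$

The expression $enabled(\mathbf y,vw)$ stands for any conjunction of one of the two forms

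$$clash(\mathbf y,\mathbf z),\ A_b(\mathbf y,\mathbf z,vw)
\qquad\text{or}\qquad
\mathbf y=o,\ A_b(\mathbf z,vw,pq).$$

Variables other than the displayed parameters are fresh in each use, and the equation is eliminated by substitution. The finite set $\Sigma_k$ consists of all expansions, for all choices of subscripts, of

$$
\begin{aligned}
&clash(o,\mathbf y)\to\bot, &&\text{(C1)}\\
&A_c(\mathbf x,\mathbf y,uv),\ enabled(\mathbf y,vw)\to\textstyle\bigvee_{c'\neq c}A_{c'}(\mathbf x,\mathbf y,vw), &&\text{(C2)}\\
&A_c(\mathbf x,\mathbf y,uv),\ enabled(\mathbf y,vw),\ clash(\mathbf x,\mathbf y)\to A_{c'}(\mathbf x,\mathbf y,vw). &&\text{(C3)}
\end{aligned}
$$

These are universal constraints. For $k=2$, the disjunction in (C2) has one member, so $\Sigma_2$ consists of full tgds and denial constraints.

**The databases.** Let $G=(V,E)$ be a strongly connected directed graph without loops, whose vertices are at least two constants other than $\sharp$. A *coloring* gives different colors to the two ends of every arc. Enumerate the arcs as $e_1,\dots,e_m$ and put $e_0=e_{m+1}=o$. The database $I_G$ consists of all atoms

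$$[i,e,c]=A_c(e_i,e_{i+1},e)\qquad(0\leq i\leq m,\ \ e\in E,\ \ 1\leq c\leq k).$$

We call $i$ the *row*, $e$ the *column*, and $c$ the *color* of this atom. Either of the first two pairs of arguments determines the row. We work over any domain containing $V\cup\{\sharp\}$.

Let $M\subseteq I_G$. A row of $M$ is *full* if it equals that row of $I_G$. Row $i$ *clashes* if it contains atoms $[i,uv,b]$ and $[i,uw,b']$ with $b\neq b'$, where $v=w$ is allowed. An arc $e_j$ is *enabled for row $i$* in $M$ if

- $i<m$, and row $i+1$ clashes and has an atom in column $e_j$; or
- $i=m$, and row $j-1$ is nonempty.

**Lemma 3.** A set $M\subseteq I_G$ is a model of $\Sigma_k$ if and only if the following hold.

- **(M1)** Row $0$ does not clash.
- **(M2)** If $[i,uv,c]\in M$ and $vw$ is enabled for row $i$, then $[i,vw,c']\in M$ for some $c'\neq c$. If row $i$ also clashes, then $[i,vw,c']\in M$ for every color $c'$.

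Moreover, the repairs of $I_G$ are the maximal models contained in $I_G$.

**Proof:** Only ground constraints with all premises in $I_G$ can be violated by $M$. Such instances of (C1) express (M1).

In such an instance of (C2) or (C3), the first premise is some $[i,uv,c]$. If the first form of $enabled$ is used, then $vw\in E$. The atoms of that form lie in row $i+1$ when $i<m$, and in row $0$ when $i=m$. In the latter case the instance follows from (M1). If the second form is used, then $i=m$. Since $v\neq\sharp$, we have $vw=e_j$ for some $1\leq j\leq m$, and the enabling atom is an arbitrary atom of row $j-1$. Given (M1), these instances therefore express exactly (M2).

In every case $vw\in E$, so all conclusions lie in $I_G$. Hence the intersection of any model with $I_G$ is a model. A repair of $I_G$ thus makes no insertions, which gives the last claim. □

**Lemma 4.** Let $R$ be a repair of $I_G$.

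1. If row $i$ of $R$ is empty, then all later rows are full.
2. If no row of $R$ is empty, then some row $i$ equals $\{[i,uv,\chi(u)]\mid uv\in E\}$ for a $k$-coloring $\chi$ of $G$.

**Proof:** (1) Fill all rows after row $i$. Row $0$ is unchanged, so (M1) holds. Condition (M2) holds for full rows and for the empty row. For a row $l<i$, it involves only rows $l$ and $l+1$, which are unchanged. The result is a model, and it equals $R$ by maximality.

(2) Every arc is enabled for row $m$. Let $i$ be least such that every arc is enabled for row $i$. By (M2), if row $i$ has an atom in column $uv$, it has one in every column $vw$. The row is nonempty and $G$ is strongly connected, so it has an atom in every column.

If row $i$ clashed, we would have $i>0$ by (M1), and every arc would be enabled for row $i-1$. This contradicts the choice of $i$. Thus all atoms of row $i$ in columns leaving a vertex $u$ have one color, $\chi(u)$. Given an arc $uv$, choose an arc $vw$. Then (M2) gives $\chi(v)\neq\chi(u)$. □

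The next lemma says that an empty row can be explained only by a subgraph that is not colorable. For a ground atom with argument pairs $f,g,h$, define

$$arcs(A_c(f,g,h))=\{g,h\}\setminus\{o\}.$$

For a set $P$ of atoms, $arcs(P)$ is the union of these sets. This notation does not depend on $G$.

**Lemma 5.** Let $R$ be a repair of $I_G$ whose row $i$ is empty. Let $a$ be an atom in row $i$ of $I_G$, and let $a\in P\subseteq R\cup\{a\}$. If $(V,arcs(P))$ is $k$-colorable, then there is a model $M$ with $P\subseteq M\subseteq I_G$ such that $M\setminus R$ lies in row $i$.

**Proof:** Put $F=arcs(P)$ and write $a=[i,pq,b]$. By permuting colors, choose a $k$-coloring $\chi$ of $(V,F)$ with $\chi(p)=b$. Define

$$M=\{a'\in R\mid arcs(a')\subseteq F\}\ \cup\ \{[i,uv,\chi(u)]\mid uv\in F\}.$$

Then $P\subseteq M$. Since $a\in P$, we have $e_{i+1}\in F\cup\{o\}$, and so $arcs(M)\subseteq F$. An arc enabled in $M$ is the second or third argument pair of an atom of $M$. Hence every arc enabled in $M$ belongs to $F$.

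Row $i$ of $M$ does not clash, and all its other rows are contained in $R$. This gives (M1).

For (M2), let $[l,uv,c]\in M$ and let $vw$ be enabled for row $l$ in $M$. Then $uv,vw\in F$ and $e_{l+1}\in F\cup\{o\}$. In particular, $M$ contains all atoms of $R$ in row $l$ and column $vw$. There are three cases.

- If $l=i$, then $c=\chi(u)\neq\chi(v)$ and $[i,vw,\chi(v)]\in M$. The row does not clash, so nothing more is required.
- If $l>i$, row $l$ of $R$ is full by Lemma 4(1). So $M$ has all colors in that row and column.
- If $l<i$, row $l+1$ of $M$ clashes, so $l+1\neq i$. Rows $l$ and $l+1$ of $M$ are therefore contained in $R$. Thus $vw$ is enabled for row $l$ in $R$, and a clash in row $l$ of $M$ is also one in $R$. Condition (M2) for $R$ supplies the required atoms.

By Lemma 3, $M$ is a model. □

## 6 Lower Bounds and Complexity

With two colors, every directed odd cycle requires a rule of its own.

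**Theorem 3.** Consider a domain consisting of $\sharp$ and $d$ other constants, and let $\ell$ be odd with $3\leq\ell\leq d$. Let $\eta$ be a normal policy for the grounding of $\Sigma_2$. If $\eta$ is executable on every database within distance $2\ell$ of a model, then

$$|\eta|\ \geq\ \frac{d(d-1)\cdots(d-\ell+1)}{\ell}.$$

**Proof:** Let $G=(V,E)$ be a directed cycle on $\ell$ of the $d$ constants. By Lemma 3, deleting the $2\ell$ atoms of row $0$ from $I_G$ gives a model. So $I_G$ has a justified repair $R$. We have $R\subseteq I_G$, and since $G$ is not 2-colorable, Lemma 4(2) shows that some row $i$ of $R$ is empty.

Order the deletions as in Lemma 1. Let $a$ be the first deleted atom of row $i$, and let $B\supset-a$ be its rule. Then $a\in B^+\subseteq R\cup\{a\}$. Each atom of $B^-$ is outside $I_G$ or was deleted before $a$. It therefore belongs neither to $R$ nor to row $i$ of $I_G$.

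Suppose that $arcs(B^+)\neq E$. A proper subset of the arcs of a cycle is 2-colorable. Lemma 5 then gives a model that contains $B^+$ and avoids $B^-$. This model violates a rule of $\eta$, which is impossible for a policy.

Thus $\eta$ has a rule with $arcs(B^+)=E$. Distinct cycles give distinct rules, and the stated bound is the number of directed cycles of length $\ell$. □

**Corollary 1.**

1. Over a domain of $d+1\geq4$ constants, every total normal policy for the grounding of $\Sigma_2$ has at least $(d-1)!$ rules.
2. The set $\Sigma_2$ has no finite total normal policy.
3. For finite normal policies for $\Sigma_2$ that are executable within distance $\rho$ of a model, the least possible bound on the number of variables per rule is $\Theta(\rho)$.

**Proof:** For (1), let $\ell$ be the odd member of $\{d-1,d\}$.

A finite policy with at most $v$ variables per rule has $O(d^v)$ ground rules, so (1) implies (2).

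For (3), let $\rho\geq6$ and let $\ell$ be the largest odd integer with $2\ell\leq\rho$. As $d$ grows, Theorem 3 requires $\Omega(d^\ell)$ ground rules. Hence $v\geq\ell$. Theorem 2 gives the upper bound. □

With three colors, the obstacle no longer depends on the syntax of policies.

**Theorem 4.** The following hold for the fixed set $\Sigma_3$.

1. Computing a repair of a given database is NP-hard, whichever repair is returned.
2. Let $Q$ be a set of pairs $(I,R)$ in which $R$ is always a repair of $I$, and suppose that every finite database occurs as a first component. If $Q\in\mathrm{NP}$, then $\mathrm{NP}=\mathrm{coNP}$.

**Proof:** Three-colorability is NP-complete for connected undirected graphs with at least two vertices. Replace each edge of such a graph by two opposite arcs, and call the result $G$. The database $I_G$ has $3m(m+1)$ atoms and can be built in polynomial time.

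We claim that, for *every* repair $R$ of $I_G$, the graph $G$ is 3-colorable if and only if $R$ has no empty row. If there is no empty row, Lemma 4(2) gives a coloring. Conversely, suppose that $G$ is 3-colorable and row $i$ is empty. Take an atom $a$ in row $i$ of $I_G$ and apply Lemma 5 to $P=R\cup\{a\}$. It gives a model $M$ with $R\subsetneq M\subseteq I_G$, contradicting maximality.

One repair thus decides 3-colorability, which proves (1).

For (2), $G$ fails to be 3-colorable exactly when some $R\subseteq I_G$ has an empty row and satisfies $(I_G,R)\in Q$. If $Q\in\mathrm{NP}$, this puts a coNP-complete problem in NP. □

For example, take any fixed function-free normal logic program, with arbitrary auxiliary predicates and a read-only copy of the input. Whether it has a stable model with a given output is decidable in NP. Unless NP = coNP, such a program either has no stable model on some database or sometimes outputs a database that is not a repair with respect to $\Sigma_3$.

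## 7 The Propositional Case

The databases $I_G$ are highly structured. We now show that, for other constraints, small normal policies fail on almost all databases. The *weight* of a binary vector is its number of nonzero coordinates. Put $\beta=1/2000$. The following lemma is proved in the appendix.

**Lemma 6.** There is a positive integer $D$ such that, for every sufficiently large multiple $n$ of $2000D$, some subspace $W\subseteq\mathbb F_2^n$ has these properties.

1. It is spanned by at most $n/20$ vectors of weight at most $4D$, and $\dim W\geq n/50$.
2. For every set $Z$ of $\beta n$ coordinates, the vectors of $W$ that have weight at most $n/4$ and vanish on $Z$ span a space of dimension less than $\beta n$.

**Theorem 5.** For $n$ as in Lemma 6, there is a satisfiable set of $O(n)$ constraints on $n$ atoms, each with at most $4D$ literals, such that every normal policy $\eta$ for it is executable on at most a fraction

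$$(|\eta|+1)\,2^{-n/200}$$

of all databases.

**Proof:** Identify databases with vectors in $\mathbb F_2^n$. For each spanning vector in Lemma 6(1), forbid every assignment of odd parity to its support. The models of these constraints form the space $W^\perp$.

Suppose that $I$ has a justified repair $R$. Let $a_1,\dots,a_t$ be the changed atoms, and $r_1,\dots,r_t$ their rules, as in Lemma 1. Let $S_s$ be the set of atoms in the body of $r_s$. It contains no $a_j$ with $j>s$.

The body of $r_s$ holds in the vector $R_s$ obtained from $R$ by flipping $a_s$, and it holds in no model. So the restriction of $R_s$ to $S_s$ lies outside the projection of $W^\perp$ onto $S_s$. Hence some vector $c_s$ supported in $S_s$ is orthogonal to $W^\perp$ and satisfies $c_s\cdot R_s=1$. Then $c_s\in W$, and $c_s\cdot R=0$ gives $c_s(a_s)=1$.

Since $c_s(a_j)=0$ for $j>s$, these vectors are linearly independent. Thus $t\leq n/20$. In particular, at most $n/20$ body literals of any $r_s$ are false in $I$.

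Suppose that $t\geq2\beta n$ and that every $r_s$ has at most $n/4$ body literals. Then $c_1,\dots,c_{\beta n}$ contradict Lemma 6(2) for $Z=\{a_{\beta n+1},\dots,a_{2\beta n}\}$. One of the following therefore holds:

- (a) $I$ is within distance $n/1000$ of a model;
- (b) some rule of $\eta$ has more than $n/4$ body literals, at most $n/20$ of which are false in $I$.

Choose $I$ uniformly at random, and let $h$ be the binary entropy function. As $h(0.001)<0.012$, event (a) has probability at most

$$2^{-\dim W}\,2^{h(0.001)n}\leq2^{-n/200}.$$

For a fixed body of $b>n/4$ literals, the number of false literals is binomial with parameters $b$ and $1/2$. By Hoeffding's inequality, it is at most $n/20<b/5$ with probability at most $e^{-0.18b}\leq2^{-n/200}$. A union bound over the rules completes the proof. □

A total normal policy for these constraints has at least $2^{n/200}-1$ rules. To cover other large values of $n$, add a bounded number of unconstrained atoms. No repair changes them, so fixing them to false turns a total normal policy for the enlarged set into one for the original set that is no larger.

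Together with Proposition 1, this shows that the worst-case size of a smallest total normal policy, over satisfiable constraints on $n$ atoms, is $2^{\Theta(n)}$.

## 8 Conclusion

The weaker semantics in the hierarchy of Caroprese and Truszczyński cannot always be made unnecessary by better design. Already for full tgds and denial constraints, a finite policy over the given schema may have to use disjunctive actions, accept repairs that are not justified, or fail on some database. For general universal constraints, auxiliary predicates do not remove the obstacle unless NP = coNP. Their rule-by-rule correspondence with revision programs transfers our bounds on ground policies to justified revisions of normal revision programs.

Two questions remain open. Our $2^{\Omega(n)}$ bound uses constraints that are not Horn, and we do not know whether Horn constraints on $n$ atoms can require that many rules. We also do not know whether it is decidable that a given set of full tgds and denial constraints has a finite total normal policy.

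## Appendix

**Proof of Lemma 6:** Choose an integer $r$ with $0.7^{r\beta}\leq1/8$. Then choose an integer $D\geq2r/\beta$ so large that $r\,h(40r/D)\leq20$, where $h$ is the binary entropy function. Put $m=n/20$ and $L=n/D$.

Let $H$ be a random $m\times n$ matrix over $\mathbb F_2$ whose entries are independently $1$ with probability $1/L$. A sum of $s$ distinct entries takes any prescribed value with probability at most

$$\frac{1+(1-2/L)^s}{2}\ \leq\ \frac{1+e^{-2s/L}}{2}. \tag{$*$}$$

Call $x_1,\dots,x_r\in\mathbb F_2^m$ a *chain* if each $x_j$ has weight at most $2rL$ and has at least $L/2$ nonzero coordinates outside the supports of its predecessors. We show that some $H$ has the following three properties.

**(A)** *If $x$ has weight at least $L$, then $xH$ has weight greater than $n/4$.*

By $(*)$, the coordinates of $xH$ are independently $1$ with probability greater than $0.43$. Hoeffding's inequality and a union bound show that (A) fails with probability at most $2^{n/20}e^{-2(0.18)^2n}=o(1)$.

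**(B)** *For every chain, fewer than $\beta n$ columns of $H$ are orthogonal to all its members.*

Fix a chain and a column. Reveal the entries of the column on the supports of $x_1,x_2,\dots$ in turn. By $(*)$, each inner product is zero with conditional probability at most $(1+e^{-1})/2<0.7$. Columns are independent, so the chain violates (B) with probability at most $2^n\,0.7^{r\beta n}\leq4^{-n}$. There are at most $2^{rm\,h(40r/D)}\leq2^n$ chains. Thus (B) fails with probability $o(1)$.

**(C)** *At least half of the rows of $H$ have weight at most $4D$.*

Each row has expected weight $D$, so it exceeds $4D$ with probability at most $1/4$ by Markov's inequality. A second application shows that (C) holds with probability at least $1/2$.

For large $n$, fix $H$ satisfying (A)–(C). Let $W$ be the span of its rows of weight at most $4D$.

A binary space of dimension $t$ contains a vector of weight at least $t$, namely the sum of a basis in reduced echelon form. By (A), the space $\{x\mid xH=0\}$ therefore has dimension less than $L$. Since $D\geq200$, we obtain

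$$\dim W\geq m/2-L\geq n/50.$$

This proves (1).

Suppose that (2) fails for a set $Z$. Then there are $\beta n$ independent vectors $y_sH$ of weight at most $n/4$ that vanish on $Z$. By (A), each $y_s$ has weight less than $L$. The $y_s$ are independent, so their supports cover at least $\beta n\geq2rL$ coordinates.

Divide the sequence of the $y_s$ into consecutive groups, closing a group as soon as it covers at least $L$ coordinates not covered by earlier groups. Each group adds fewer than $2L$ coordinates, so at least $r$ groups are closed.

A uniformly random vector in the span of group $j$ is nonzero on each newly covered coordinate with probability $1/2$. Hence that span contains a vector $x_j$ with at least $L/2$ nonzero coordinates among the new ones. The first $r$ groups cover fewer than $2rL$ coordinates, so $x_1,\dots,x_r$ is a chain. Every $x_jH$ vanishes on $Z$, contradicting (B). □
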